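# Semi-Supervised Learning of Two-Sided Disjunctions Meets the Occam Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised learning (SSL) saves labels by discarding hypotheses that are incompatible with unlabeled data. It is much less clear when this saving can be had in polynomial time. Blum and Balcan (COLT 2007) posed the question for two-sided disjunctions, where each feature indicates one of the two classes or is irrelevant. Earlier efficient algorithms restrict the distribution or choose which labels to see. In this work, we answer the question for every distribution. We give a deterministic, proper, polynomial-time learner that uses $O((\log|\mathcal C_U|+\log(1/\delta))/\varepsilon)$ random labels, where $\mathcal C_U$ is the set of hypotheses compatible with the unlabeled sample. Up to a constant, this is the Occam bound for exhaustive search. The learner loosely resembles semantic-aware masking from the analysis of FixMatch: it masks a minimum vertex cut of features and uses them to pseudo-label the rest. Furthermore, we show that the count of hypotheses cannot be replaced by a count of classifiers. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, efficient learners need more than $n^{1-\gamma}/\varepsilon$ labels on $n$ features, for every $\gamma>0$, even when only four classifiers are compatible.

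## 1 Introduction

Labels are usually far more expensive than unlabeled examples. The semi-supervised PAC model of Balcan & Blum (2005) explains how one can substitute for the other. The target is assumed to be compatible with the data, so an unlabeled sample $U$ shrinks the hypothesis class to a subset $\mathcal C_U$. By Occam's razor, a search over this subset needs only about $\ln|\mathcal C_U|/\varepsilon$ labels. The search, however, may take exponential time.

Two-sided disjunctions are a basic test case. Every example contains a feature that indicates its own class, contains none that indicates the other class, and may contain irrelevant features, called *non-indicators*. Without non-indicators, one simply labels the connected components of the feature co-occurrence graph. But a single non-indicator can join the two classes into one component. Blum & Balcan (2007) asked for an efficient learner in the general case. Balcan et al. (2013) gave learners for restricted distributions, and showed that finding a consistent member of $\mathcal C_U$ is NP-hard.

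Our approach has a parallel in the theory of deep SSL. Li et al. (2025) show that FixMatch (Sohn et al., 2020) learns in two phases. Labels first teach the network a few features. These features then supply pseudo-labels for inputs from which they have been removed, and so teach it the others. Their Semantic-Aware FixMatch removes the learned features deliberately instead of at random. We also mask deliberately, and supply a rule for choosing the masked features that works on arbitrary data.

**Contributions.** We settle the two-sided disjunction problem of Blum and Balcan with an algorithm that we call SepMatch.

Firstly, we prove that SepMatch meets the Occam bound up to a constant factor, in polynomial time and for every distribution. Its output is a two-sided disjunction. The guarantee holds for every fixed unlabeled set, however it was collected.

Secondly, we analyze its two phases and show that few labeled examples determine its output. This also gives the label bound $O((k^2+c+\log(1/\delta))/\varepsilon)$, where $k$ counts the non-indicators and $c$ counts the connected groups of indicators. The number of features does not appear in this bound.

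Finally, we show that the natural strengthening of the problem has a negative answer unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If hypotheses that classify alike are counted once, efficient learners miss the resulting bound by a factor almost linear in the number of features.

## 2 Related Works

**Efficient Semi-Supervised PAC Learning.** The closest work is Balcan et al. (2013). From it we take the co-occurrence graph, called the commonality graph there, and the view of the non-indicators as a vertex cut. Their two passive algorithms need lower bounds on the probabilities of certain events attached to individual features. The proper one is shown to run in polynomial time for $k=O(\log n)$. They also treat active learning and random label noise. Dughmi & Pour (2026) prove a general barrier for semi-supervised learners that access the class only through an ERM oracle. Our lower bound concerns an explicit class and all polynomial-time learners.

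**Graph Cuts and Sample Compression.** Blum & Chawla (2001) use minimum cuts to propagate labels. Kleinberg (2000) and Feige & Mahdian (2006) bound the VC dimension of sets cut off by small edge and vertex separators. Such bounds do not say how to label efficiently the many small pieces that a vertex cut can leave. Our analysis uses the conversion of mistake-driven learners into compression schemes (Floyd & Warmuth, 1995) and the generalization bound for stable compression (Bousquet et al., 2020).

**Feature Learning.** Allen-Zhu & Li (2023) introduce multi-view data, in which each class has several features that each suffice for prediction. Li et al. (2025) analyze FixMatch on a convolutional network under this distribution. Our algorithm also has two phases, and its deliberate masking is loosely inspired by theirs. We use neither their generative model nor their theorems.

## 3 Problem Setup

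We first define the learning problem and then present the algorithm. We write $[n]=\{1,\dots,n\}$, and $O(\cdot)$ hides only absolute constants.

### 3.1 Two-Sided Data Distribution

An example is the set $x\subseteq[n]$ of features present in it.

**Definition 1 (Two-sided disjunction).** A hypothesis is a map $h:[n]\to\{-1,0,+1\}$. It classifies $x$ as $+1$ if $h(v)=+1$ for some $v\in x$, and as $-1$ otherwise.

**(a)** It *fits* a labeled example $(x,y)$ if $h(v)=y$ for some $v\in x$ and $h(v)=-y$ for no $v\in x$.

**(b)** It is *compatible* with $x$ if it fits $(x,+1)$ or $(x,-1)$.

For a set $U$ of examples, let $\mathcal C_U$ consist of the hypotheses compatible with all of $U$. For a distribution $\mathcal D$, let $\mathcal C_{\mathcal D}(\tau)$ consist of those that are incompatible with $x\sim\mathcal D$ with probability at most $\tau$.

**Assumption 2.** An unknown target $h^*$ is compatible with every example in the unlabeled set $U$ and in the support of $\mathcal D$. The labeled sample $S=((x_i,y_i))_{i=1}^m$ is drawn i.i.d. from $\mathcal D$, independently of $U$, and labeled by $h^*$.

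Let $\operatorname{err}(h)$ be the probability that $h$ does not fit a fresh labeled example. It bounds both the classification error of $h$ and its rate of incompatibility.

The *non-indicators* form the set $Z=\{v:h^*(v)=0\}$, and all other features are *indicators*. The graph $G$ on $[n]$ joins two features when some example of $U$ contains both. We set

$$k=|Z|,\qquad c=\text{the number of components of }G-Z,\qquad L=\log_2|\mathcal C_U|.$$

The learner knows none of these numbers.

The benchmark is the following Occam bound (Balcan & Blum, 2005). If $m\ge(\ln|\mathcal C_U|+\ln(1/\delta))/\varepsilon$, then with probability at least $1-\delta$, every member of $\mathcal C_U$ that classifies $S$ correctly has classification error at most $\varepsilon$. The open problem asks for a polynomial-time learner with a comparable number of labels.

### 3.2 SepMatch for Learning Disjunctions

For $s=\pm1$, let $A_s=\bigcup_{i:y_i=s}x_i$ be the set of features seen with label $s$.

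**Masked Features.** A *separator* is a set of features that meets every path in $G$ from $A_{+1}$ to $A_{-1}$, including one-vertex paths. We select one by a standard flow network. It has a source $\sigma$, a sink $\theta$, and an arc $v'\to v''$ of capacity 1 for each feature $v$. It also has the following arcs of infinite capacity:

- $u''\to v'$ and $v''\to u'$ for each edge $uv$ of $G$;
- $\sigma\to v'$ for $v\in A_{+1}$, and $v''\to\theta$ for $v\in A_{-1}$.

Let $R$ be the set of nodes reachable from $\sigma$ in the residual network of a maximum flow. We mask

$$W=\{v: v'\in R,\ v''\notin R\}.\tag{1}$$

We use three classical facts (Ford & Fulkerson, 1962). An integral maximum flow exists and can be found in polynomial time. The set $R$ is the same for all maximum flows. The set $W$ is a minimum separator, and $|W|$ equals the flow value.

**Pseudo-Labels.** A *block* is a component of $G-W$. Its boundary $\partial Q$ is the set of masked features with a neighbor in $Q$. A feature $v$ is *certified* if the single-feature example $\{v\}$ belongs to $U$. A block is certified if all its features are.

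The algorithm stores some blocks, each with a sign. For $w\in W$ and a sign $s$, an *objection* to the pair $(w,s)$ is a block $Q$ stored with sign $-s$ such that $w\in\partial Q$. Let $a(w,s)$ count the certified objections, and let $b(w,s)$ count all objections. The pseudo-label $\pi(Q)$ of a block is defined as follows.

- If $Q$ is stored, $\pi(Q)$ is its stored sign.
- Otherwise, if $\partial Q=\emptyset$, then $\pi(Q)=+1$.
- Otherwise, choose $(w,s)\in\partial Q\times\{\pm1\}$ with $(a(w,s),b(w,s))$ lexicographically smallest, breaking ties in a fixed order, and set $\pi(Q)=s$.

Thus an unstored block follows the least contradicted masked feature beside it.

**Algorithm 1 (SepMatch).** Input: $U$ and $S$.

1. *Phase I.* Compute $W$ by Eq. (1). For $w\in W$, set $\hat h(w)=s$ if $w\in A_s\setminus A_{-s}$, and set $\hat h(w)=0$ if there is no such $s$.
2. *Phase II.* Start with no stored blocks. While some $x_i$ meets a block $Q$ with $\pi(Q)\ne y_i$, take the smallest such $i$. Among its offending blocks, take the one containing the smallest feature and store it with sign $y_i$.
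3. Set $\hat h(v)=\pi(Q)$ for every block $Q$ and every $v\in Q$. Return $\hat h$.

## 4 Main Results

We first state the label bound. We then explain it through the two phases, and finally show why it cannot be stated in terms of classifiers.

### 4.1 Results on Test Performance

Our main theorem is proved in Appendix C.

**Theorem 3.** Suppose Assumption 2 holds, fix $U$, and let

$$d=\min\{\,9\log_2|\mathcal C_U|,\ \ 2k^2+8k+c\,\}.$$

**(a) Training is efficient.** SepMatch runs in deterministic time $\operatorname{poly}(n,|U|,m)$, and $\hat h$ fits every example of $S$.

**(b) Test error is small.** Let $\varepsilon,\delta\in(0,1)$ and $m\ge(6d+4\ln(1/\delta))/\varepsilon$. Then $\operatorname{err}(\hat h)\le\varepsilon$ with probability at least $1-\delta$.

Theorem 3 does not conflict with the NP-hardness of searching $\mathcal C_U$, because $\hat h$ may be incompatible with some examples of $U$. Its dependence on $L$, $\varepsilon$ and $\delta$ is optimal in the worst case. Indeed, if $U$ consists of all $n\geq 2$ singletons, then $L=n$ and $\mathcal C_U$ shatters $U$. For small $\varepsilon$ and $\delta$, every learner then needs $\Omega((L+\ln(1/\delta))/\varepsilon)$ labels (Ehrenfeucht et al., 1989).

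Drawing $U$ at random answers the question of Blum and Balcan.

**Corollary 4.** Let $\tau\in(0,1)$, and let $U$ consist of at least $(n\ln3+\ln(2/\delta))/\tau$ independent draws from $\mathcal D$. If

$$m\ge\frac{54\log_2|\mathcal C_{\mathcal D}(\tau)|+4\ln(2/\delta)}{\varepsilon},$$

then $\operatorname{err}(\hat h)\le\varepsilon$ with probability at least $1-\delta$.

The usual statement of the benchmark takes $\tau=\varepsilon$, and Corollary 4 matches both of its sample sizes up to constants. The freedom to take $\tau$ much smaller is important. At $\tau=\varepsilon$ the count is so generous that labels alone nearly attain it, as we show in Appendix A.

**Proposition 5.** Suppose Assumption 2 holds, and let $r$ be the number of indicators.

**(a)** $\log_2|\mathcal C_{\mathcal D}(\varepsilon)|\ge\lfloor\varepsilon r/2\rfloor-1$.

**(b)** If $m\ge(\ln|\mathcal C_{\mathcal D}(\varepsilon)|+\ln n+\ln(1/\delta))/\varepsilon$, then the disjunction of all features outside $A_{-1}$ has classification error at most $\varepsilon$ with probability at least $1-\delta$.

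So the benchmark at $\tau=\varepsilon$ grows linearly with $r$, while that of Theorem 3 need not grow with $r$ at all. For example, suppose both signs occur. Let $U$ consist of every single indicator, every pair of indicators of equal sign, and every pair of an indicator with a non-indicator. Then $|\mathcal C_U|=2+2^{k+1}$, whatever $r$ is.

### 4.2 Results on the Learning Process

The masked set $W$ need not resemble $Z$. It may contain a frequent indicator whose removal breaks a class into many small blocks, most of which meet no labeled example. It may also leave non-indicators inside blocks. The next theorem, proved in Appendix C, shows that Phase II repairs both defects cheaply.

**Theorem 6.** Suppose $h^*$ is compatible with $U$ and fits every example of a sequence $S$.

**(a) Phase I masks few features.** $|W|\le k$.

**(b) Phase II corrects few pseudo-labels.** At most $\min\{4L,\ 2k^2+3k+c\}$ blocks are stored.

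**(c) Few examples determine the output.** There is $I\subseteq[m]$ with $|I|\le d$ such that, whenever $I\subseteq J\subseteq[m]$, SepMatch returns the same hypothesis on the subsequence $S_J$ as on $S$.

The reason for part (b) is that only a block containing a non-indicator can object to the true sign of a masked indicator. There are at most $k$ such blocks, and none is certified. So, apart from $k+c$ exceptional blocks, each wrong pseudo-label comes from a pair with few objections, and its correction adds one more. This gives the quadratic bound. For the linear bound, each pair can mislead only one of the remaining certified blocks, and $j$ uncertified blocks yield $2^j$ compatible hypotheses.

**Comparison to Other SSL Analysis.** Theorem 3 improves on the noise-free passive results of Balcan et al. (2013) in two respects. (a) It assumes nothing about how often any feature appears, alone or with others. (b) It is proper and runs in polynomial time for any number of non-indicators. Both gains come from never attempting to identify $Z$.

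### 4.3 Results on Counting Classifiers

The set $\mathcal C_U$ includes hypotheses that use only one sign. There can be many of them, although they all classify $U$ as a constant, and our bound in terms of $L$ counts them. We now show that this is unavoidable.

Call $(\mathcal D,h^*)$ *rigid* if, among hypotheses that use both signs, exactly $h^*$ and $-h^*$ are compatible with the support of $\mathcal D$. The compatible hypotheses then induce only four labelings of the support. Given $\mathcal D$, a learner with unlimited time needs at most $\lceil\ln(4/\delta)/\varepsilon\rceil$ labels.

**Theorem 7.** Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\gamma\in(0,1)$ and a rational $\varepsilon\in(0,1/40]$. Consider randomized polynomial-time learners that receive the probability table of $\mathcal D$ and at most $n^{1-\gamma}/\varepsilon$ labeled examples, and output a circuit. No such learner achieves classification error at most $\varepsilon$ with probability at least $9/10$ on every rigid pair.

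This holds even if every example in the support has at most three features and probability at least $\varepsilon/n^4$.

The proof is in Appendix D. Disjunctions can be learned from $O(n/\varepsilon)$ labels with no unlabeled data. So on rigid pairs the unlabeled data determines the target up to sign, yet an efficient learner cannot use it to save a factor $n^{\gamma}$.

## 5 Conclusion

We showed that two-sided disjunctions can be learned in polynomial time, under every distribution, with the number of labels given by the semi-supervised Occam bound. The algorithm masks a minimum separator and lets the masked features pseudo-label the others. We also showed that the corresponding bound for distinct classifiers is computationally out of reach unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Limitations.** (a) We assume noise-free labels and a fully compatible target. (b) We do not know whether $k^2+c$ can be lowered to $k+c$ in polynomial time. (c) The other questions in Blum & Balcan (2007) are not addressed here.

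## Appendix A: Results on Supervised Learning

*Proof of Proposition 5.* (a) Choose $j=\lfloor\varepsilon r/2\rfloor$ indicators uniformly at random and set $h^*$ to 0 on them. An example becomes incompatible only if all its indicators are chosen, which has probability at most $j/r\le\varepsilon/2$. By Markov's inequality, at least half of the $\binom rj\ge2^j$ resulting hypotheses lie in $\mathcal C_{\mathcal D}(\varepsilon)$.

(b) Let $P$ be the set of positive indicators. For $T\subseteq[n]\setminus P$, let $e(T)$ be the probability that an example is negative and meets $T$. Changing $h^*$ to $+1$ on $T$ gives a hypothesis with incompatibility at most $e(T)$, and distinct sets give distinct hypotheses. So at most $|\mathcal C_{\mathcal D}(\varepsilon)|$ sets have $e(T)\le\varepsilon$.

Each inclusion-minimal set with $e(T)>\varepsilon$ is one of these sets plus one feature. Hence there are at most $n|\mathcal C_{\mathcal D}(\varepsilon)|$ minimal sets, and each misses $A_{-1}$ with probability at most $e^{-\varepsilon m}$. With probability at least $1-\delta$, all of them meet $A_{-1}$. The output contains $P$, so its error is $e([n]\setminus(A_{-1}\cup P))$, which is then at most $\varepsilon$. ∎

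## Appendix B: Useful Claims

In Claims 8–10, $h^*$ is compatible with $U$ and fits $S$. Two consequences are used repeatedly:

- **(F1)** Indicators that are adjacent in $G$ have the same sign.
- **(F2)** An indicator in $A_s$ has sign $s$.

**Claim 8 (separator).** We have $|W|\le k$, and no block meets both $A_{+1}$ and $A_{-1}$.

*Proof.* By (F1), the sign is constant along any path in $G-Z$. By (F2), such a path cannot join $A_{+1}$ to $A_{-1}$. So $Z$ is a separator. Both statements follow because $W$ is a minimum separator. ∎

**Claim 9 (counting).** Each of $k$, $c$ and the number of uncertified blocks is at most $L$.

*Proof.* Assign $+1$ to all indicators, and either $0$ or $+1$ to each non-indicator. Every example of $U$ contains an indicator, so these $2^k$ hypotheses lie in $\mathcal C_U$.

Next, assign $0$ to $Z$ and an arbitrary sign to each component of $G-Z$. The indicators of an example of $U$ lie in one component, so these $2^c$ hypotheses lie in $\mathcal C_U$.

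Finally, form $T$ by choosing one uncertified feature from each uncertified block. No two members of $T$ are adjacent, so $T$ contains no example of $U$ with two or more features. It contains no single-feature example of $U$, because its members are uncertified. Also, $U$ has no empty example. Thus every example of $U$ has a feature outside $T$. Assigning $+1$ outside $T$, and $0$ or $+1$ to each member of $T$, gives $2^{|T|}$ members of $\mathcal C_U$. ∎

**Claim 10 (the mask is stable).** There are sets $B_s\subseteq A_s$ with $|B_{+1}|+|B_{-1}|\le3|W|$ and the following property. If $B_s\subseteq\tilde A_s\subseteq A_s$ for both signs, then Eq. (1) applied to $\tilde A_{+1},\tilde A_{-1}$ gives the same set $W$.

*Proof.* Fix an integral maximum flow $f$. Its value is $|W|$, so it uses at most $|W|$ source arcs and at most $|W|$ sink arcs. Put the corresponding features in $B_{+1}$ and $B_{-1}$, respectively.

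For each $w\in W$, fix a simple residual path from $\sigma$ to $w'$. It avoids $\theta$, since $\theta\notin R$, and it uses exactly one source arc. Add the feature of that arc to $B_{+1}$. The size bound follows.

The network for $\tilde A_{\pm1}$ arises by deleting source and sink arcs that carry no flow and lie on none of the fixed paths. So $f$ is still a maximum flow. The new residual network is a subgraph of the old one and contains the fixed paths. Hence the new reachable set $\tilde R$ is contained in $R$ and contains $w'$ for every $w\in W$. Since $w''\notin R$, the new separator contains $W$. Both separators have size equal to the value of $f$, so they coincide. ∎

The last claim is the stable compression bound of Bousquet et al. (2020). We repeat their argument for our notion of error.

**Claim 11 (generalization).** Let $q\ge1$ be an integer and $m\ge2q$. Let $\mathcal A$ be a deterministic learner. Suppose that for every possible sample $S$, the output $\mathcal A(S)$ fits $S$, and there is a set $I$ of at most $q$ indices with $\mathcal A(S_J)=\mathcal A(S)$ for all $J\supseteq I$. Then

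$$\Pr[\operatorname{err}(\mathcal A(S))>\varepsilon]\le4^q e^{-\varepsilon m/4}.$$

*Proof.* Split $[m]$ into $2q$ fixed groups, each of size at least $\lfloor m/(2q)\rfloor\ge m/(4q)$. Some $q$ groups miss $I$. If $T$ is their union, then $\mathcal A(S)=\mathcal A(S_{[m]\setminus T})$, and this hypothesis fits $S_T$.

Now fix any union $T$ of $q$ groups. The hypothesis $\mathcal A(S_{[m]\setminus T})$ is independent of $S_T$, and $|T|\ge m/4$. So the probability that it has error above $\varepsilon$ and fits $S_T$ is at most $e^{-\varepsilon m/4}$. There are at most $4^q$ choices of $T$. ∎

## Appendix C: Proof for SepMatch

By Claim 8, all labeled examples that meet a given block have the same label. So a stored block never offends again, and Phase II ends after at most $n$ rounds.

### C.1 Proof of Theorem 6

Part (a) is contained in Claim 8.

**Part (b).** Call a block *clean* if it is disjoint from $Z$. At most $k$ blocks are not clean. Every certified block is clean, because $\{v\}\in U$ forces $h^*(v)\ne0$. By (F1), all features of a clean block have one sign. By (F2), the block can be stored only with that sign.

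Let $w^*\in W$ be an indicator with sign $s^*$. By (F1), every clean block with $w^*$ in its boundary has sign $s^*$, so it cannot object to $(w^*,s^*)$. Therefore, throughout the run,

$$a(w^*,s^*)=0,\qquad b(w^*,s^*)\le k.\tag{2}$$

Each stored block $Q$ has one of three types.

1. *It is not clean.* There are at most $k$ such blocks, all uncertified.
2. *It is clean and $\partial Q\subseteq Z$.* Then $Q$ is a component of $G-Z$, so there are at most $c$ such blocks.
3. *It is clean and $\partial Q$ contains an indicator.*

Consider the moment just before a block $Q$ of type 3 is stored with sign $y$. Its pseudo-label is $-y$, supplied by a pair $(w,-y)$ with $w\in\partial Q$. This pair is lexicographically minimal, and one of its competitors satisfies Eq. (2). Hence

$$a(w,-y)=0,\qquad b(w,-y)\le k.$$

Charge $Q$ to this pair. Storing $Q$ increases $b(w,-y)$ by one, and also increases $a(w,-y)$ if $Q$ is certified. The counts never decrease. So each of the $2|W|\le2k$ pairs is charged at most $k+1$ times, and at most once by a certified block.

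Summing over the three types gives at most $k+c+2k(k+1)=2k^2+3k+c$ stored blocks. Moreover, at most $c+2k$ stored blocks are certified. By Claim 9, the total is also at most $c+2k+L\le4L$.

**Part (c).** Put the following indices in $I$.

- For each sign $s$ and each $v$ in the set $B_s$ of Claim 10, one index $i$ with $v\in x_i$ and $y_i=s$.
- For each sign $s$ and each $w\in W\cap A_s$, one index $i$ with $w\in x_i$ and $y_i=s$.
- Every index selected in Phase II.

By parts (a) and (b) and the bound $k\le L$,

$$|I|\le3k+2k+\min\{4L,\ 2k^2+3k+c\}\le d.$$

Let $J\supseteq I$. The first group of indices and Claim 10 show that the run on $S_J$ has the same $W$, and hence the same blocks. The second group preserves $W\cap A_s$ for both signs, so $\hat h$ is the same on $W$.

For Phase II, suppose both runs have stored the same signed blocks so far. Their pseudo-labels then agree. If the run on $S$ continues, its smallest offending index lies in $I\subseteq J$. It is therefore also the smallest offending index in $J$, and both runs store the same block with the same sign. If the run on $S$ stops, so does the run on $S_J$. By induction, the outputs agree. ∎

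### C.2 Proof of Theorem 3

(a) The algorithm builds $G$, computes one maximum flow, and performs at most $n$ rounds of polynomial cost.

Fix $(x_i,y_i)$. When Phase II stops, every unmasked $v\in x_i$ has $\hat h(v)=y_i$. Every masked $v\in x_i$ lies in $A_{y_i}$, so $\hat h(v)\in\{0,y_i\}$. Finally, $x_i$ contains an indicator $v$ of sign $y_i$, and $v\notin A_{-y_i}$ by (F2). Thus $\hat h(v)=y_i$ whether or not $v$ is masked, and $\hat h$ fits $(x_i,y_i)$.

(b) The two constant nonzero maps lie in $\mathcal C_U$, so $L\ge1$. Some indicator exists, so $c\ge1$. Hence $q=\lfloor d\rfloor\ge1$, and $q$ does not depend on $S$. Since $m\ge6d\ge2q$, Claim 11 applies by part (a) and Theorem 6(c). Using $\ln4<3/2$, the failure probability is at most

$$\exp\big(d\ln4-\tfrac32d-\ln(1/\delta)\big)\le\delta.\qquad∎$$

### C.3 Proof of Corollary 4

A hypothesis outside $\mathcal C_{\mathcal D}(\tau)$ is compatible with $m_u$ independent draws with probability at most $e^{-\tau m_u}$. There are $3^n$ hypotheses, so $\mathcal C_U\subseteq\mathcal C_{\mathcal D}(\tau)$ with probability at least $1-\delta/2$. For each such $U$, apply Theorem 3 with $\delta/2$ in place of $\delta$. ∎

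## Appendix D: Proof for the Lower Bound

We first encode a formula as a set of examples. We then place many formulas side by side, so that most of them receive no label.

### D.1 Encoding a Formula

Let $\Phi$ be a CNF with one to three literals per clause. Introduce two features $p_{+1},p_{-1}$, and three features $u_\ell,g_\ell^{+1},g_\ell^{-1}$ for each variable or negated variable $\ell$. The set $U_\Phi$ contains, for every literal $\ell$ and sign $s$, the examples

$$\{p_s\},\quad\{u_\ell\},\quad\{u_\ell,g_\ell^s\},\quad\{p_s,g_\ell^s\},\quad\{g_\ell^{+1},g_\ell^{-1}\},\quad\{g_\ell^s,g_{\neg\ell}^s\}.$$

It also contains $\{g_\ell^{+1}:\ell\in K\}$ for every clause $K$.

For an assignment $z$, define $h_z$ as follows. Set $h_z(p_s)=s$. Set $h_z(u_\ell)=+1$ if $\ell$ is true and $-1$ otherwise. Set $h_z(g_\ell^s)=s$ if $h_z(u_\ell)=s$, and $0$ otherwise.

**Claim 12 (rigidity).** The hypotheses that use both signs and are compatible with $U_\Phi$ are exactly $\pm h_z$, where $z$ satisfies $\Phi$.

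*Proof.* If $z$ satisfies $\Phi$, each listed example has a nonzero value under $h_z$ and no two opposite values. So $\pm h_z$ are compatible.

Conversely, let $h$ be compatible. The singletons force $h(p_s)\ne0$ and $h(u_\ell)\ne0$. The third and fourth kinds of example show that

$$h(g_\ell^s)\ne0\ \Longrightarrow\ h(g_\ell^s)=h(u_\ell)=h(p_s).\tag{3}$$

By the fifth kind, for every $\ell$ the premise of Eq. (3) holds for some $s$. Hence, if $h(p_{+1})=h(p_{-1})$, then $h$ uses only one sign.

Otherwise, after negating $h$ if necessary, $h(p_s)=s$. Then $h(g_\ell^s)$ equals $s$ if $h(u_\ell)=s$, and equals $0$ otherwise. The sixth kind now forces $u_\ell$ and $u_{\neg\ell}$ to have opposite signs, so $h=h_z$ for an assignment $z$. The clause examples force $z$ to satisfy $\Phi$. ∎

### D.2 Proof of Theorem 7

Suppose such a learner exists. Let $\mathcal F_N$ be the set of CNFs as above on $N$ variables, without repeated clauses, that have exactly one satisfying assignment. Then $|\mathcal F_N|\le2^{O(N^3)}$. For $\varphi\in\mathcal F_N$, let $\beta(\varphi)=+1$ if the first variable is true in that assignment, and $-1$ otherwise. We construct polynomial-size circuits for $\beta$.

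**The instance.** Let $t=\lceil(1600N)^{1/\gamma}\rceil$. Given $\varphi_1,\dots,\varphi_t\in\mathcal F_N$, let $\Phi$ be their conjunction on disjoint variables. Let $z$ be its unique satisfying assignment, and let $h^*=h_z$. There are $n=6Nt+2\le8Nt$ features.

Apart from $\{p_{+1}\}$ and $\{p_{-1}\}$, each example of $U_\Phi$ belongs to one formula $\varphi_j$. Its label depends only on the satisfying assignment of $\varphi_j$. Let $x^{(j)}$ be the singleton $\{u_\ell\}$ for the first variable of $\varphi_j$. Its label is $\beta(\varphi_j)$.

Define $\mathcal D$ by the following mixture.

- With probability $10\varepsilon$, output $x^{(j)}$ for a uniform $j$.
- With probability $10\varepsilon$, choose a uniform $j$ and output a uniform example of $\varphi_j$.
- Otherwise, output $\{p_s\}$ for a uniform sign $s$.

The support is $U_\Phi$, so the pair is rigid by Claim 12. Since $t\le n$ and $|U_\Phi|\le n^3$, every example in the support has probability at least $\varepsilon/n^4$.

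**Predicting without labels.** Let $\mu$ be any distribution on $\mathcal F_N$. Draw $\varphi_1,\dots,\varphi_t$ independently from $\mu$, run the learner, and draw an independent uniform $i\in[t]$. Each of the following events has probability at most $1/10$.

1. The output has error above $\varepsilon$.
2. The output has error at most $\varepsilon$ but misclassifies $x^{(i)}$. Each $x^{(j)}$ has mass at least $10\varepsilon/t$, so such an output misclassifies at most $t/10$ of them.
3. Some labeled example belongs to $\varphi_i$. This has probability at most
$$\frac{20\varepsilon m}{t}\le\frac{20n^{1-\gamma}}{t}\le160N\,t^{-\gamma}\le\frac1{10}.$$

Consider a procedure that is given $i$, all the formulas, and the satisfying assignments of all except $\varphi_i$. It builds $\mathcal D$ and draws the examples to be labeled. If one belongs to $\varphi_i$, it outputs $+1$. Otherwise it labels them, runs the learner, and outputs the prediction on $x^{(i)}$. It outputs $\beta(\varphi_i)$ with probability at least $7/10$. When the sampling is approximated with polynomially many fair bits, this probability remains at least $2/3$.

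The formula $\varphi_i$ is independent of $i$, of the other formulas, and of the random bits. Fix the best values of these, and hardwire them together with the other formulas' assignments. This gives a circuit that computes $\beta(\varphi)$ with probability at least $2/3$ for $\varphi\sim\mu$. Its size is bounded by a polynomial in $N$ that does not depend on $\mu$.

**From average case to worst case.** By the minimax theorem, some distribution over circuits of this size is correct with probability at least $2/3$ on each $\varphi\in\mathcal F_N$. By Hoeffding's inequality and a union bound, a majority of $O(N^3)$ such circuits is correct on all of $\mathcal F_N$. Renaming variables, we obtain polynomial-size circuits that output the whole satisfying assignment of every $\varphi\in\mathcal F_N$.

We finish with the theorem of Valiant & Vazirani (1986), combined with the usual solution-preserving conversion to 3-CNF. It gives a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable 3-CNFs. It sends satisfiable formulas to uniquely satisfiable 3-CNFs with inverse-polynomial probability. Apply this map, run our circuits, and check the resulting assignment. Polynomially many repetitions make the failure probability smaller than the reciprocal of the number of inputs of the given length. Some choice of random bits then works for all these inputs. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎
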